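# A SHORT PROOF OF CORRECTED RATE AND ORACLE THEOREMS FOR THE GENERALIZED FUNCTIONAL PARTIALLY ADDITIVE HYBRID MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* Liu, Wang, Zheng, Härdle and Tian state a convergence rate and an oracle property for a group SCAD estimator with one functional predictor and a diverging number of additive components. Their printed hypotheses are contradictory, and once the contradiction is removed the rate theorem is false. We correct it by supplying an identifiability condition and a presmoothing condition, and by requiring the tuning parameter to tend to zero. We then give a short proof, valid for every global maximizer, that uses neither eigenvalue gaps nor eigenfunction expansions. It yields the stated rate for the additive part. It yields the stated rate for the slope when the number of covariates is moderate, as their conditions force it to be, or when the tuning parameter is as large as their oracle theorem requires. A counterexample shows that some such restriction is needed. Under the latter tuning we also prove sparsity and, with slightly stronger moment and presmoothing conditions, asymptotic normality of linear functionals.

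*Key words and phrases:* B-spline; global maximizer; group SCAD; identifiability; principal components analysis.

## 1. Introduction

Regression problems often combine a curve with many scalar covariates. Hall and Horowitz (2007) obtained rates for principal component estimators in the functional linear model, using expansions of the empirical eigenfunctions. Kong et al. (2016) added high-dimensional linear covariates. Wang et al. (2011) studied spline quasi-likelihood estimators in additive partial linear models, and Du et al. (2019) combined a functional linear term with finitely many additive components. Wu et al. (2026) treat many functional predictors by kernel methods.

Liu, Wang, Zheng, Härdle and Tian (hereafter Liu et al.) let the number of additive components grow and select among them by group SCAD. Their Theorem 1 is a rate of convergence and their Theorem 2 is an oracle property. The only earlier proofs we know of are in their supplement. We have seen only its opening part, and we use none of its lemmas.

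These theorems need correction before they can be given content. Section 3 lists every change, and Section 4 shows by counterexample why the main ones are needed. Our proof of the corrected rate theorem rests on three observations.

1. The truncation error involves only a principal *subspace*. A one-line identity bounds it, so no individual eigenfunction or score has to be estimated.
2. The assumed curvature bound makes the quasi-likelihood strongly concave everywhere. Comparing the criterion at two points therefore replaces localization and quadratic approximation.
3. The same score inequality that gives the rate also gives sparsity.

The ingredients have precedents. The identity is the one behind the theorem of Davis and Kahan (1970). Wahl (2018) avoids spectral gaps by splitting the spectrum before the truncation point; see also Blanchard and Mücke (2018). Our regularized norm is familiar from Caponnetto and De Vito (2007). Norm comparisons for additive functions go back to Stone (1985), and Wahl (2014) combines them with an angle condition. Global SCAD solutions are studied by Fan and Lv (2011) and Zhang and Zhang (2012). The derivative test for sparsity is from Fan and Li (2001), and our formulation of normality follows Fan and Peng (2004).

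Section 2 defines the estimator and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Model and estimation

### 2.1 Model with measurement errors

Let $(X_i,Z_i,Y_i)$, $i\le n$, be independent copies of $(X,Z,Y)$. Here $X$ is a centered random element of $L^2[0,1]$ and $Z\in[0,1]^{p_n}$. With $\mu=E(Y\mid X,Z)$, assume

$$g(\mu)=\eta_0:=h_0(Z)+\langle X,\alpha_0\rangle,\qquad \operatorname{Var}(Y\mid X,Z)=\sigma^2V(\mu),$$

where $h_0(Z)=\sum_{j\le s}h_{0j}(Z_j)$ and $Eh_{0j}(Z_j)=0$. The quantities $s\ge0$, $\sigma^2$, $\alpha_0$ and the nonzero functions $h_{0j}$ are fixed. The law of the data may otherwise depend on $n$, but the positive constants $c,C$ never do.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2[0,1]$, and $\|f\|_2^2=Ef^2$. The sample mean is $\mathbb P_n$, and $\|f\|_n^2=\mathbb P_nf^2$.

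Smoothing the noisy observations of $X_i$ gives a curve $\hat X_i$. Let $\Gamma=E(X\otimes X)$ have eigenvalues $\nu_1\ge\nu_2\ge\cdots$ and a complete system of eigenfunctions $\phi_j$. Put $\xi_j=\langle X,\phi_j\rangle$ and $\gamma_j=\langle\alpha_0,\phi_j\rangle$. Let $\hat\Gamma=\mathbb P_n(\hat X\otimes\hat X)$ have ordered eigenvalues $\hat\nu_j$. Denote by $\Pi$ and $\hat\Pi$ the projections onto the first $m=m_n$ eigenfunctions of $\Gamma$ and $\hat\Gamma$.

### 2.2 Quasi-likelihood estimation and variable selection via group SCAD

Let $b_1,\dots,b_{K+1}$, with $K=K_n$, be the B-splines of fixed order $d$ on $[0,1]$ with equally spaced interior knots. As in Liu et al., let $B_j$ be the vector with entries

$$B_{k,j}=\sqrt K\Big\{b_{k+1}-\frac{Eb_{k+1}(Z_j)}{Eb_1(Z_j)}\,b_1\Big\},\qquad k\le K.$$

These span the splines that are centered under the law of $Z_j$. Let $\mathcal F$ be the space of sums $f=\sum_{j\le p_n}B_j^\top\zeta_j$.

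The quasi-likelihood satisfies $\partial Q(\mu,y)/\partial\mu=(y-\mu)/V(\mu)$. The SCAD penalty with shape parameter $\kappa>2$ is nondecreasing and $\lambda$-Lipschitz. It equals $\lambda t$ on $[0,\lambda]$ and $(\kappa+1)\lambda^2/2$ on $[\kappa\lambda,\infty)$. The estimator $(\hat h,\hat\alpha)$, with $\hat h=\sum_jB_j^\top\hat\zeta_j$, is any maximizer of

$$\mathbb P_nQ\big[g^{-1}\{f(Z)+\langle\hat X,v\rangle\},Y\big]-\sum_{j\le p_n}p_{\lambda_n}(|\zeta_j|)\tag{2.1}$$

over $f\in\mathcal F$ and $v=\hat\Pi v$. This is criterion (2.4) of Liu et al., divided by $n$.

## 3. Asymptotic properties

Let $q_l(t,y)=\partial^lQ\{g^{-1}(t),y\}/\partial t^l$ and $\rho_l(t)=\{(g^{-1})'(t)\}^l/V\{g^{-1}(t)\}$. Put

$$\epsilon=q_1(\eta_0,Y)=(Y-\mu)\rho_1(\eta_0),\qquad w=\rho_2(\eta_0).$$

Given $(X,Z)$, the variable $\epsilon$ has mean zero and variance $\sigma^2w$, and $q_2(\eta_0,Y)$ has mean $-w$.

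We keep the following conditions of Liu et al., with their labels.

**C1:** $E\|X\|^4\le C$ and $E\xi_j^4\le C\nu_j^2$.

**C2:** $\nu_j\asymp j^{-a}$, $\nu_j-\nu_{j+1}\ge cj^{-a-1}$ and $|\gamma_j|\le Cj^{-b}$, where $a>1$ and $b>a/2+1$.

**C3:** $m\asymp n^{1/(a+2b)}$. As in their Theorem 1, $K\asymp n^{1/(2r+1)}$ and $r<(a+2b-1)/2$.

**C4:** $c\le-q_2(t,y)\le C$ and $|q_3(t,y)|\le C$ for all $t$ and all $y$ in the range of $Y$.

**C5:** The density of $Z$ lies between $c$ and $C$ on $[0,1]^{p_n}$.

**C6, C7:** $|\rho_1(\eta_0)|\le C$ and $\operatorname{Var}(Y\mid X,Z)\le C$.

**C8:** $p_n=O(n^{\beta})$ for some $\beta<1/3$.

**C10:** Each $h_{0j}$ is Hölder smooth of order $r>2$, and $d\ge r$.

We add an identifiability condition and a presmoothing condition.

**I:** $\|f(Z)+\langle X,v\rangle\|_2\ge c\|f\|_2$ for every centered additive $f$ and every $v\in L^2[0,1]$.

**S:** Given $(X_i,Z_i)_{i\le n}$, the smoothed curves are independent of the responses. Moreover, $\mathbb P_n\|\hat X-X\|^2=O_p(n^{-1})$.

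We call this list the *standing conditions*. Our hypotheses differ from the printed ones as follows.

- Their C11 requires $K\ge n^{1/(2r)}$, while their theorems require $K=O(n^{1/(2r+1)})$. The printed theorems are therefore vacuous. We drop C11 and read the orders of $m$ and $K$ as exact.
- Their C9 bounds the eigenvalues of $E(ZZ^\top\mid U)$ for an undefined $U$. We replace it by I; see Example 1. Whatever $U$ is, C9 and C5 force $p_n$ to be bounded, because $C\ge E(\sum_jZ_j)^2/p_n\ge cp_n$. Condition I has no such effect.
- Condition S quantifies their informal assumption of a dense grid. It is automatic for fully observed curves.
- Their Theorem 1 assumes $a_n,b_n\to0$, where $a_n$ and $b_n$ are the largest values of $|p'_{\lambda_n}|$ and $|p''_{\lambda_n}|$ at the norms of the true nonzero groups. We assume $\lambda_n\to0$, as do their Remark 1 and Theorem 2; see Example 2.
- We do not need C12, the remaining parts of C4 and C6, or $r>a/(4b)$.

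Put $R_n=\sqrt{K/n}$. The rate of Liu et al. is $\delta_n+a_n$, where

$$\delta_n^2=(m+K)\,n^{-\left(\frac{2r}{1+2r}-\frac{2b-1}{a+2b}\right)}.$$

**Theorem 1.** *Assume the standing conditions and $\lambda_n\to0$. With probability tending to one, (2.1) attains its maximum. The following hold for every maximizer.*

*(a)* $\|\hat h-h_0\|_2+m^{-a/2}\|\hat\alpha-\alpha_0\|=O_p(\sqrt{p_n}\,R_n)$.

*(b) If*

$$\lambda_n\big/\big(K\sqrt{p_n/n}\big)\to\infty,\tag{3.1}$$

*then $\hat\zeta_j=0$ for all $j>s$ with probability tending to one, and the bound in (a) improves to $O_p(R_n)$.*

*(c) Always $\|\hat h-h_0\|_2=O_p(\delta_n)$. Also $\|\hat\alpha-\alpha_0\|=O_p(\delta_n)$ if either (3.1) holds or*

$$p_nm^{2a+1}=O(nK).\tag{3.2}$$

**Remark 1.** Condition (3.2) holds for bounded $p_n$, and hence under the printed C9. It holds for all $p_n$ allowed by C8 when $b\ge a$. Condition (3.1) follows from $\lambda_n/\delta_n\to\infty$, which is the hypothesis of their Theorem 2. These claims are checked in the proof. The rates in (b) always tend to zero, whereas $\delta_n$ need not.

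The printed normality statement also needs interpretation. It involves a random matrix of rank one, a limit law of growing dimension, and an unspecified true spline coefficient. We define these objects by weighted projection. Let $B_{\mathcal S}$ and $\hat\zeta_{\mathcal S}$ stack the first $s$ blocks, let $\xi=(\xi_1,\dots,\xi_m)^\top$, and put

$$\tilde B=B_{\mathcal S}-E(wB_{\mathcal S}\xi^\top)\{E(w\xi\xi^\top)\}^{-1}\xi,\qquad \Omega=E(w\tilde B\tilde B^\top),\qquad \zeta_{0\mathcal S}=\Omega^{-1}E(w\tilde B\eta_0).$$

Thus $\zeta_{0\mathcal S}$ is the spline coefficient in the $w$-weighted projection of $\eta_0$ onto the span of $(B_{\mathcal S},\xi)$.

**Theorem 2.** *Assume the standing conditions, $\lambda_n\to0$ and (3.1).*

*(a) With probability tending to one, every maximizer has $\{j:\hat\zeta_j\ne0\}=\{1,\dots,s\}$.*

*(b) Suppose also that $s\ge1$, that $\mathbb P_n\|\hat X-X\|^2=o_p(n^{-1})$, and that $E(|\epsilon|^{2+\iota}\mid X,Z)\le C$ for some $\iota\in(0,2]$. Then $\|B_{\mathcal S}^\top\zeta_{0\mathcal S}-h_0\|_2=O(R_n)$ and, for any deterministic unit vectors $u_n\in\mathbb R^{sK}$,*

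$$\sqrt n\,u_n^\top\Omega^{1/2}(\hat\zeta_{\mathcal S}-\zeta_{0\mathcal S})\xrightarrow{d}N(0,\sigma^2).$$

**Remark 2.** The penalty corrections $c_n$ and $\Sigma_{\lambda_n}$ of Liu et al. vanish for large $n$, as do $a_n$ and $b_n$. The reason is that the true nonzero groups stay away from zero while $\lambda_n\to0$. The gap condition in C2, the bound on $E\xi_j^4$ and the bound on $q_3$ are used only for Theorem 2(b).

## 4. Counterexamples

All three examples have the identity link, constant $V$, uniform $Z$ and $\hat X=X$.

**Example 1 (identifiability cannot be omitted).** Take $p_n=s=1$, $a=b=r=3$ and $\xi_1=\sqrt2\cos2\pi Z$. Let the other scores be independent $N(0,j^{-3})$ variables, independent of $Z$. Let $Y$ be $\xi_1$ plus independent standard normal noise.

Every standing condition except I holds, and so does C9 with $U=X$ or with $U$ constant. The pairs

$$(h_0,\alpha_0)=(\sqrt2\cos2\pi z,\ 0)\quad\text{and}\quad(2\sqrt2\cos2\pi z,\ -\phi_1)$$

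give the same law, so no estimator is consistent at both. Yet $\delta_n^2\asymp n^{2/7-4/9}\to0$.

**Example 2 ($a_n,b_n\to0$ is not enough).** Take $p_n=s=1$, $\alpha_0=0$, $X$ independent of $Z$, and standard normal noise. By (A.3) below, the true coefficient vector has norm at least some $c_0>0$. Fix $\lambda_n=\lambda=c_0/(2\kappa)$, so that $a_n=b_n=0$.

With $Q=-(y-\mu)^2/(2V)$, the value of (2.1) at the origin tends to $-EY^2/(2V)$. Its value is at most $-(\kappa+1)\lambda^2/2$ whenever $|\zeta_1|\ge c_0/2$. For large $V$, the maximizer therefore has $|\hat\zeta_1|<c_0/2$ with probability tending to one. By (A.2) below, $\hat h$ is inconsistent.

**Example 3 (the restriction in Theorem 1(c) cannot be omitted).** Take $a=48$, $b=26$, $r=49$, $s=0$ and $p_n=\lfloor n^{1/4}\rfloor$. Section A.4 constructs a fixed law of $(X,Y,Z_1,Z_2,\dots)$ satisfying the standing conditions, and a sequence $\lambda_n\to0$, with the following property. Along a subsequence, with probability bounded away from zero, every local maximizer satisfies

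$$\|\hat\alpha-\alpha_0\|^2\ge n^{-0.3},\qquad\text{although}\qquad\delta_n^2=o(n^{-0.46}).$$

## 5. Discussion and concluding remarks

We have proved corrected forms of both theorems of Liu et al. Three limitations remain. Their condition C4 excludes logistic regression and Poisson regression with the log link. Their condition C5, with constants independent of $n$, is strong when $p_n$ grows. Finally, the results concern maximizers of (2.1), which a descent algorithm need not find.

If $\lambda_n$ does not tend to zero, a local version of Theorem 1 survives. Suppose the approximating coefficients defined below satisfy $|\zeta_j^*|\ge\kappa\lambda_n+c$ for $j\le s$. Delete the first $s$ penalties from (2.1), and run the same proof without the term (A.7). The resulting maximizer has $|\hat\zeta_j|>\kappa\lambda_n$ for $j\le s$, so it is a local maximizer of (2.1).

## Appendix: Proofs

Inequalities between random quantities hold with probability tending to one. The symbol $\mathbb E$ integrates over a new observation with the estimators held fixed. The standing conditions give

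$$m=o(K),\quad K^5=o(n),\quad m^{2a+2}=o(n),\quad p_nK^2=o(n),\quad K^{-r}\asymp R_n.\tag{A.1}$$

### A.1 Preliminaries

We use these standard facts (de Boor (2001); DeVore and Lorentz (1993), Chapter 5):

- $b_k\ge0$, $\sum_kb_k=1$ and $\int b_k\asymp K^{-1}$;
- $\int(\sum_kc_kb_k)^2\asymp K^{-1}\sum_kc_k^2$;
- a function of Hölder smoothness $r\le d$ is uniformly within $CK^{-r}$ of a spline.

By C5, replacing the law of $Z$ by the uniform law changes variances by at most a constant factor. Hence $f=\sum_jf_j\in\mathcal F$, with $f_j=B_j^\top\zeta_j$, satisfies

$$\|f\|_2^2\asymp\sum_j\|f_j\|_2^2,\qquad c|\zeta_j|\le\|f_j\|_2\le C\sqrt K|\zeta_j|,\qquad\sup|f_j|\le C\sqrt K\|f_j\|_2.\tag{A.2}$$

For $j\le s$, let $h_j^*=B_j^\top\zeta_j^*$ be a centered spline within $CK^{-r}$ of $h_{0j}$. Put $h^*=\sum_{j\le s}h_j^*$, and $\zeta_j^*=0$ for $j>s$. The function $b_1$ vanishes beyond the first interior knot $t_1$, so $C|\zeta_j^*|^2\ge\int_{t_1}^1h_j^{*2}\to\int_0^1h_{0j}^2>0$. Thus, for large $n$,

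$$\min_{j\le s}|\zeta_j^*|\ge c_0>0.\tag{A.3}$$

Put $\tau=\nu_m\asymp m^{-a}$ and $D=(\Gamma+\tau)^{-1/2}$, and define

$$\|v\|_\tau^2=\|D^{-1}v\|^2=\mathbb E\langle X,v\rangle^2+\tau\|v\|^2.$$

Let $k$ be the number of $j$ with $\nu_j\ge4\tau$, and let $\bar\alpha=\sum_{j\le k}\gamma_j\phi_j$. By C2, $cm\le k<m$.

**Lemma 1.** *(a) If $\hat\Pi v=v$, then $\|v\|_\tau^2\le3\,\mathbb E\langle X,v\rangle^2$. If $\hat\Pi v=0$, then $\|v\|_\tau^2$ and $\|\langle\hat X,v\rangle\|_n^2$ are at most $3\tau\|v\|^2$.*

*(b) $\sqrt\tau\|\alpha_0-\bar\alpha\|=O(R_n)$ and $\sqrt\tau\|(I-\hat\Pi)\bar\alpha\|=o_p(n^{-1/2})$.*

*Proof.* Since $E\|X\|^4\le C$, we have $\|\mathbb P_n(X\otimes X)-\Gamma\|_{\rm op}=O_p(n^{-1/2})$. By S, also $e_n:=\|\hat\Gamma-\Gamma\|_{\rm op}=O_p(n^{-1/2})$. So $e_n\le\tau/4$ by (A.1). Weyl's inequality $|\hat\nu_j-\nu_j|\le e_n$ gives $\hat\nu_m\ge3\tau/4$ and $\hat\nu_{m+1}\le5\tau/4$, and (a) follows.

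Next, $\tau\|\alpha_0-\bar\alpha\|^2\le Cm^{1-a-2b}\asymp m/n$. Since $\hat\Pi$ commutes with $\hat\Gamma$,

$$(\nu_j-\hat\Gamma)(I-\hat\Pi)\phi_j=(I-\hat\Pi)(\Gamma-\hat\Gamma)\phi_j.$$

For $j\le k$, the operator $\nu_j-\hat\Gamma$ is at least $\nu_j/2$ on the range of $I-\hat\Pi$. Hence

$$\|(I-\hat\Pi)\phi_j\|\le2e_n/\nu_j.\tag{A.4}$$

Summing over $j\le k$ gives

$$\sqrt\tau\|(I-\hat\Pi)\bar\alpha\|\le Ce_n\sum_{j\le m}(j/m)^{a/2}j^{a/2-b}.$$

The sum tends to zero by dominated convergence, because $b>a/2+1$. ∎

**Lemma 2.** *For all $f\in\mathcal F$ and all $v=\hat\Pi v$,*

$$\|f\|_n\le2\|f\|_2,\qquad\|f\|_2+\|v\|_\tau\le C\|f+\langle\hat X,v\rangle\|_n.$$

*Proof.* Let $\psi$ be the vector of an $L^2(P)$-orthonormal basis of $\mathcal F$. It has length $N=p_nK$, and $|\psi|^2\le CN$ by (A.2). The matrix Chernoff inequality (Tropp (2012), Theorem 1.1) states that, if $E\psi\psi^\top=I$ and $|\psi|^2\le M$, then

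$$P\{\|\mathbb P_n\psi\psi^\top-I\|_{\rm op}>t\}\le2Ne^{-nt^2/(3M)},\qquad0<t<1.$$

As $N=O(n^{8/15})$, we get $\|f\|_n^2=\{1+o_p(1)\}\|f\|_2^2$ uniformly in $f$.

We have $E\|DX\|^2=\sum_j\nu_j/(\nu_j+\tau)\le Cm$. So the expected squared Hilbert–Schmidt norm of $(\mathbb P_n-E)(\psi\otimes DX)$ is at most $CNm/n\to0$. Uniformly in $f$ and $v$, therefore,

$$|(\mathbb P_n-\mathbb E)f\langle X,v\rangle|\le O_p\big(\sqrt{p_nKm/n}\big)\|f\|_2\|v\|_\tau.\tag{A.5}$$

Also, $|(\mathbb P_n-\mathbb E)\langle X,v\rangle^2|$ and $\|\langle\hat X-X,v\rangle\|_n^2$ are at most $O_p(n^{-1/2})\|v\|^2=o_p(1)\|v\|_\tau^2$.

Now Condition I, the triangle inequality and Lemma 1(a) give the first inequality below. The preceding estimates give the second:

$$\|f\|_2+\|v\|_\tau\le C\|f+\langle X,v\rangle\|_2\le C\|f+\langle\hat X,v\rangle\|_n+o_p(1)(\|f\|_2+\|v\|_\tau).$$

Absorb the last term into the left side. ∎

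### A.2 Proof of Theorem 1

By C4 and Lemma 2, the continuous function (2.1) tends to $-\infty$ at infinity, so it attains its maximum. Put

$$\hat\eta=\hat h+\langle\hat X,\hat\alpha\rangle,\qquad\eta^*=h^*+\langle\hat X,\hat\Pi\alpha_0\rangle.$$

By (A.1), S and Lemma 1, both $\|\eta^*-\eta_0\|_n$ and $\|(I-\hat\Pi)\alpha_0\|_\tau$ are $O_p(R_n)$.

Let $\mathcal M\subset\mathbb R^n$ be the space of vectors $(f(Z_i)+\langle\hat X_i,v\rangle)_{i\le n}$ with $f\in\mathcal F$ and $v=\hat\Pi v$. Let $T$ be the $\|\cdot\|_n$-norm of the projection of $(\epsilon_i)$ onto $\mathcal M$. Given the design $(X_i,\hat X_i,Z_i)_{i\le n}$, the $\epsilon_i$ are independent and centered, with bounded variances. The conditional mean of $T^2$ is thus at most $C(p_nK+m)/n$, and $T=O_p(\sqrt{p_n}R_n)$. Since $q_1$ is Lipschitz,

$$|\mathbb P_nq_1(\eta,Y)H|\le(T+C\|\eta-\eta_0\|_n)\|H\|_n\qquad(\eta\in\mathbb R^n,\ H\in\mathcal M).\tag{A.6}$$

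*Part (a).* Take $H=\hat\eta-\eta^*$. For large $n$ we have $\kappa\lambda_n\le c_0/2$. By (A.3), the two penalties in the $j$th term below are equal unless $|\hat\zeta_j-\zeta_j^*|\ge c_0/2$. Hence, by (A.2) and Lemma 2,

$$\sum_{j\le s}\{p_{\lambda_n}(|\zeta_j^*|)-p_{\lambda_n}(|\hat\zeta_j|)\}\le C\lambda_n^2\sum_{j\le s}|\hat\zeta_j-\zeta_j^*|^2\le C\lambda_n^2\|H\|_n^2.\tag{A.7}$$

The criterion at $(\hat h,\hat\alpha)$ is at least its value at $(h^*,\hat\Pi\alpha_0)$. Discard the penalties with $j>s$, which have the favorable sign. Then C4, (A.6) and (A.7) give

$$0\le(T+C\|\eta^*-\eta_0\|_n)\|H\|_n-(c-C\lambda_n^2)\|H\|_n^2.$$

As $\lambda_n\to0$, this bounds $\|H\|_n$ by $CT+O_p(R_n)$. Lemma 2 then yields

$$\|\hat\eta-\eta_0\|_n+\|\hat h-h^*\|_2+\|\hat\alpha-\alpha_0\|_\tau\le CT+O_p(R_n).\tag{A.8}$$

This proves (a), because $\|v\|_\tau\ge cm^{-a/2}\|v\|$ and $\|h^*-h_0\|_2=O(R_n)$.

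*Part (b).* By (A.2), (A.8) and (3.1), $\max_{j>s}|\hat\zeta_j|<\lambda_n$. Suppose that $\hat\zeta_j\ne0$ for some $j>s$. Replace it by $t\hat\zeta_j$ in (2.1) and differentiate at $t=1$. By (A.6), Lemma 2 and (A.2),

$$\lambda_n|\hat\zeta_j|=\mathbb P_nq_1(\hat\eta,Y)B_j^\top\hat\zeta_j\le C\sqrt K\,(T+\|\hat\eta-\eta_0\|_n)\,|\hat\zeta_j|.$$

The factor multiplying $|\hat\zeta_j|$ on the right is $O_p(K\sqrt{p_n/n})$ and does not depend on $j$. This contradicts (3.1).

So $H$ lies in the subspace of $\mathcal M$ that uses only the first $s$ components. Its dimension is at most $sK+m$. Define $T$ from this subspace instead. Then $T=O_p(R_n)$, and (A.8) holds by the same argument.

*Part (c) and Remark 1.* By C3 and (A.1),

$$\delta_n^2\asymp K^2/m^{a+1},\qquad\text{so that}\qquad K^2/\sqrt n=o(\delta_n^2).$$

By C8, $K^2p_n/n=o(\delta_n^2)$. This gives the claim for $\hat h$. It also shows that $\lambda_n/\delta_n\to\infty$ implies (3.1).

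The relation $m^ap_nR_n^2=O(\delta_n^2)$ is exactly (3.2). By (A.1), it holds when $p_n$ is replaced by a constant. Parts (a) and (b) therefore give the two claims for $\hat\alpha$. Finally, if $b\ge a$, then $m^{2a}=O(n^{2/3})$, and (3.2) follows from C8 and $m=o(K)$. ∎

### A.3 Proof of Theorem 2

Theorem 1(b), (A.2) and (A.3) give part (a), and also $|\hat\zeta_j|>\kappa\lambda_n$ for $j\le s$. We turn to (b).

By C4, $c\le w\le C$. By I and (A.2), $\Omega\ge cI$. The weighted projection of $\eta_0$ approximates it as well as $h^*+\langle X,\Pi\alpha_0\rangle$ does, up to a constant factor. Its error is thus $O(R_n)$, and I gives $\|B_{\mathcal S}^\top\zeta_{0\mathcal S}-h_0\|_2=O(R_n)$.

*Step 1: $\|\hat\Pi-\Pi\|_{\rm op}=o_p(K^{-1/2})$.* Minkowski's inequality and C1 give $E\|DX\|^4\le Cm^2$. So $(\mathbb P_n-E)(DX\otimes DX)$ has norm $O_p(m/\sqrt n)$, and $\mathbb P_n(DX\otimes DX)$ has operator norm $O_p(1)$. Also $\mathbb P_n\|D(\hat X-X)\|^2=O_p(m^a/n)$. By the Cauchy–Schwarz inequality, $W=D(\hat\Gamma-\Gamma)D$ satisfies

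$$\|W\|_{\rm op}=O_p\{(m+m^{a/2})/\sqrt n\}.$$

Let $A=\Gamma(\Gamma+\tau)^{-1}$ and $\hat A=\hat\Gamma(\hat\Gamma+\tau)^{-1}$. Then $\hat A-A=\tau D\{I-(I+W)^{-1}\}D$, which has norm at most $2\|W\|_{\rm op}$. By C2, the gap between the $m$th and $(m+1)$th eigenvalues of $A$ is at least $c/m$.

The $\sin\theta$ theorem of Davis and Kahan (1970), with Weyl's inequality, bounds the operator distance between the leading rank-$m$ spectral projections by $2\|\hat A-A\|_{\rm op}/\text{gap}$. These projections are $\hat\Pi$ and $\Pi$. By (A.1),

$$K\|\hat\Pi-\Pi\|_{\rm op}^2=O_p\{K(m^4+m^{a+2})/n\}=o_p(1).$$

*Step 2: the score equation.* Write

$$G=u_n^\top\Omega^{-1/2}\tilde B=f(Z)+\langle X,v\rangle,$$

where $v=\Pi v$ and $f$ involves only the first $s$ components. Then $E(wG^2)=1$ and $E(wG\xi)=0$. By I, $\|f\|_2+\|v\|_\tau\le C$. Put $\hat G=f+\langle\hat X,\hat\Pi v\rangle$. By S, Lemma 1(a) and Step 1,

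$$\|G-\hat G\|_n\le O_p\big(\sqrt{m^a/n}\big)+C\|\hat\Pi-\Pi\|_{\rm op}=o_p(K^{-1/2}).$$

The penalty is locally constant in the direction $\hat G$, so $\mathbb P_nq_1(\hat\eta,Y)\hat G=0$. Replacing $\hat G$ by $G$ changes this expression by at most

$$|\mathbb P_n\epsilon(G-\hat G)|+C\|\hat\eta-\eta_0\|_n\|G-\hat G\|_n=o_p(n^{-1/2}).$$

For the first term we used its conditional variance given the design.

Replacing $\hat X$ by $X$ in $\hat\eta$ also costs $o_p(n^{-1/2})$, since $\|\hat\alpha\|$ and $\|G\|_n$ are $O_p(1)$. With $\Delta=\hat h-h_0+\langle X,\hat\alpha-\alpha_0\rangle$, we obtain

$$\mathbb P_nq_1(\eta_0+\Delta,Y)G=o_p(n^{-1/2}).\tag{A.9}$$

*Step 3: linearization.* Let $\psi_{\mathcal S}$ be an orthonormal basis of the span of $B_{\mathcal S}$, and put

$$U=\big(\psi_{\mathcal S},\ K^r(h^*-h_0),\ DX\big)\in\mathbb R^{sK+1}\oplus L^2[0,1].$$

Then $E\|U\|^4\le CK^2$ and $|G|\le C\|U\|$. By (A.8), $\Delta=\langle U,\theta\rangle$ with $\|\theta\|=O_p(R_n)$.

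Expand (A.9) to first order in $\Delta$. The remainder is at most

$$C\|\theta\|^2\|G\|_n(\mathbb P_n\|U\|^4)^{1/2}=O_p(K^2/n).$$

In the linear term, replacing $\mathbb P_nq_2(\eta_0,Y)GU$ by its mean $-E(wGU)$ costs $O_p(K/\sqrt n)\|\theta\|$. Both errors are $o_p(n^{-1/2})$. Hence

$$\mathbb P_n\epsilon G+o_p(n^{-1/2})=\mathbb E(wG\Delta)=u_n^\top\Omega^{1/2}(\hat\zeta_{\mathcal S}-\zeta_{0\mathcal S})+\mathbb E\{wG\langle X,(I-\Pi)\hat\alpha\rangle\}.$$

Write $\hat\alpha=\hat\Pi(\hat\alpha-\bar\alpha)+\bar\alpha-(I-\hat\Pi)\bar\alpha$, and note that $\Pi\bar\alpha=\bar\alpha$. The last term of the display is then bounded in absolute value by

$$C\sqrt\tau\|(I-\Pi)\hat\alpha\|\le C\|\hat\Pi-\Pi\|_{\rm op}\sqrt\tau\|\hat\alpha-\bar\alpha\|+C\sqrt\tau\|(I-\hat\Pi)\bar\alpha\|.$$

This is $o_p(n^{-1/2})$ by Step 1, (A.8) and Lemma 1(b).

Finally, $\epsilon G$ has mean zero and variance $\sigma^2$, and

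$$E|\epsilon G|^{2+\iota}\le C(EG^2)^{1-\iota/2}(EG^4)^{\iota/2}\le CK^\iota=o(n^{\iota/2}).$$

Lyapunov's central limit theorem completes the proof. ∎

### A.4 Verification of Example 3

This section is not used in the proofs of the theorems.

*Construction.* Let $h_0=0$, $\alpha_0=0$, $\nu_j=j^{-48}$ and $Q=-\Lambda(y-\mu)^2/2$, where $\Lambda$ is a large constant. Let $Z_1,Z_2,\dots$ be independent uniform variables. The common basis has the form

$$B=\sqrt K(b_2,\dots,b_{K+1})^\top+Lb_1\omega,\qquad|\omega|=1,\quad L\asymp K.$$

Let $f_n=\omega^\top(EBB^\top)^{-1}B$. Then $E(f_nB)=\omega$, and $\|f_n\|_2\le C$ by (A.2).

Choose $n_1$ large and $n_l\ge\exp(n_{l-1})$. Let $F_l$ be the sum of $f_{n_l}(Z_j)$ over $p_{n_{l-1}}<j\le p_{n_l}$, scaled to have variance one, with $p_{n_0}=0$. Its fourth moment is at most $3+CK/p_{n_l}\le C$. Let $k_l$ be the index $k$ of Lemma 1 at $n=n_l$.

Take independent standard normal variables $N_j$, independent of $Z$. Set $\xi_j=\sqrt{\nu_j}N_j$, except that

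$$\xi_{k_l}=\sqrt{\nu_{k_l}/2}\,(N_{k_l}+F_l).$$

At least half the variance of any $\langle X,v\rangle$ comes from the $N_j$, so I holds. Let $Y$ be independent of $(X,Z)$. It takes each of the values $\pm\sqrt{n_l}/l$ with probability $1/(2n_l)$, and is zero otherwise. The standing conditions hold.

Take $n=n_l$, so that $l$ and $p_{n_{l-1}}$ are at most $\log n$. Put $\vartheta=L/(l\sqrt n)$ and $\lambda_n=3\Lambda\vartheta/4$. For other $n$, put $\lambda_n=0$.

With probability tending to $1/(2e)$, one response, say $Y_1$, equals $\sqrt n/l$ and all others are at most $\log n$ in absolute value. Condition on such responses. This does not change the law of the design.

By Bernstein's inequality, the observations $i\ge2$ contribute $O_p(\sqrt{K/n}\log^2n)$ to $S_j:=\mathbb P_nYB(Z_j)$, uniformly in $j$. Hence, uniformly in $j$,

$$S_j=\vartheta\{b_1(Z_{1j})\omega+o_p(1)\}.$$

A variance calculation shows that $S_X:=\mathbb P_nYDX$ has norm $O_p(\sqrt{m/n}\log n)$. Consider any local maximizer, and put $x=\|\hat\eta\|_n$.

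*The fit is large.* Since $b_1(z)=(1-z/t_1)_+^{d-1}$, the set $J=\{j\le p_n:b_1(Z_{1j})\ge7/8\}$ has size of order $p_n/K$. Perturb the fit in the direction $H=\sum_{j\in J}\omega^\top B(Z_j)$, for which $\|H\|_n\le C\sqrt{K|J|}$. Local maximality gives $\Lambda\mathbb P_n(Y-\hat\eta)H\le\lambda_n|J|$. Thus $x\|H\|_n\ge c\vartheta|J|$, and

$$x\ge c\vartheta\sqrt{p_n}/K\ge c\sqrt{p_n/n}\,/\log n.\tag{A.10}$$

In particular, $\|S_X\|=o_p(x/K)$.

*The fit is correlated with $\xi_k$.* Differentiate (2.1) along the ray through the maximizer. Since $p_\lambda'(t)\ge\lambda-t$,

$$\Lambda(\mathbb P_nY\hat\eta-x^2)\ge\lambda_n\sum_j|\hat\zeta_j|-\sum_j|\hat\zeta_j|^2.$$

By Lemma 2, the last sum is at most $\Lambda x^2/4$ when $\Lambda$ is large. Moreover,

$$\mathbb P_nY\hat\eta=\sum_jS_j^\top\hat\zeta_j+o_p(x^2),\qquad S_j^\top\zeta\le\vartheta\big(\tfrac12\omega^\top\zeta+\tfrac34|\zeta|\big).$$

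The second relation uses $(\omega^\top\zeta)_+\le(\omega^\top\zeta+|\zeta|)/2$. Together with (A.10), these give

$$\sum_j\omega^\top\hat\zeta_j\ge x^2/\vartheta\ge c\sqrt{p_n}\,x/K.$$

The terms with $j\le p_{n_{l-1}}$ contribute at most $Cx\sqrt{\log n}$. Therefore $\mathbb E(\hat h\xi_k)\ge c\sqrt\tau\,x/K$.

*The correlation enters the slope.* The score equation in the direction $\hat\Pi\phi_k$ is

$$\langle\hat\alpha,\hat\Gamma\phi_k\rangle=-\mathbb P_n\hat h\xi_k+\mathbb P_n\hat h\langle X,(I-\hat\Pi)\phi_k\rangle+\langle S_X,D^{-1}\hat\Pi\phi_k\rangle.$$

Here $\nu_k\asymp\tau$, and we bound the three terms on the right in turn.

- By (A.5), the first is $-\mathbb E(\hat h\xi_k)+o_p(\sqrt\tau x/K)$.
- By Lemma 1(a) and (A.4), the second is $O_p(n^{-1/50})\sqrt\tau x$. This is $o_p(\sqrt\tau x/K)$ because $K\asymp n^{1/99}$.
- The third is also $o_p(\sqrt\tau x/K)$, since $\|\hat\Pi\phi_k\|_\tau\le C\sqrt\tau$.

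The left side is at most $C\tau\|\hat\alpha\|$ in absolute value. Using (A.10),

$$\|\hat\alpha\|^2\ge\frac{cx^2}{\tau K^2}\ge\frac{c\,m^{48}p_n}{nK^2\log^2n}\ge n^{-0.3}.$$

On the other hand, $\delta_n^2\asymp n^{2/99-49/100}=o(n^{-0.46})$. ∎
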